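\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{An exponential gap between fixed and deferred positions\\ in online packing of non-oriented boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online bin packing of $d$-dimensional boxes that may be
rotated by right angles, and we show that its two standard
scenarios have exponentially different competitive ratios. If only
the bin of an item is chosen on arrival, then for all sufficiently
large $d$ there is a deterministic algorithm whose absolute
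competitive ratio is at most $(4/3)^d$. This improves on the
harmonic bound of approximately $1.691^d$. If the position of the
item is chosen on arrival as well, then every algorithm, even a
randomized one, has an asymptotic competitive ratio of at least
$(3/2)^{d-1}/(8d^2)$.
\end{abstract}

\section{Introduction}

In bin packing \cite{JDUGG}, numbers in $(0,1]$ have to be divided
among as few bins as possible, so that the sum in each bin is at
most $1$. An online algorithm sees the numbers one at a time, and
it commits to a bin for each of them without knowing the rest of
the input.

Box packing is the $d$-dimensional form of this problem. An item is
a box with $d$ rational sides in $(0,1]$, and a bin is a unit cube.
The items of a bin must lie inside it, parallel to the axes, with
disjoint interiors. We study the \emph{non-oriented} version, which
permits rotations by right angles, so the sides of an item may be
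matched to the axes in any order.

For $d\geq 2$ the online problem can be defined in two ways. In the
\emph{fixed scenario}, an arriving item receives a bin, an
orientation and a position, and none of them can be changed. In the
\emph{deferred scenario} it receives only a bin. The items of each
bin must admit a packing, but that packing may be chosen when the
input ends. Epstein \cite{E19} describes both scenarios in her work
on rectangles. She observes that algorithms are usually designed
for the first and lower bounds for the second, so that the results
do not distinguish between them. We ask whether the deferred
scenario is really easier.

Let $A(I)$ be the number of bins that an algorithm $A$ uses for an
input $I$, and let $OPT(I)$ be the smallest possible number. The
absolute competitive ratio of $A$ is $\sup_I A(I)/OPT(I)$. Its
asymptotic competitive ratio, which cannot be larger, is
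$$\lim_{N\to\infty}\ \sup\left\{\frac{A(I)}{OPT(I)} \ : \ OPT(I)\geq N\right\}.$$
For a randomized algorithm the input is chosen in advance, and
$A(I)$ is replaced by its expectation.

In one dimension, the best asymptotic competitive ratio lies between
$1.54$ and $1.58$ \cite{BBDEL18,BBDEL21}. For oriented rectangles,
Epstein \cite{E19} proved a lower bound above $1.91$, and Han et
al.\ \cite{Han} proved an upper bound of $2.5545$. Non-oriented
rectangles were studied in \cite{FH,E10}. For general $d$, Csirik
and van Vliet \cite{CvV} and Epstein and van Stee \cite{EvS}
obtained the ratio $\Pi^d$, where $\Pi\approx 1.691$ is the ratio
of the Harmonic algorithm \cite{LL}. The weights in this analysis
are invariant under rotation, so the bound holds for non-oriented
boxes too. Offline, Caprara \cite{Cap} obtained asymptotic
approximation ratios arbitrarily close to $\Pi^{d-1}$, and Sharma
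\cite{Sha} extended this to the non-oriented version. Lower bounds
that rely on fixed positions are known for other shapes, such as
convex polygons \cite{AABK} and L-shapes \cite{GHK}.

We prove that for non-oriented boxes in high dimension the two
scenarios are exponentially far apart. All logarithms are to base
$2$. Let
$$g=\log\frac 32 \qquad\mbox{and}\qquad c=2^{\,g-g^2/2}\approx 1.3323<\frac 43 .$$
For every $c'>c$ and all sufficiently large $d$, we give a
deterministic algorithm for the deferred scenario whose absolute
competitive ratio is at most $(c')^d$ (Theorem \ref{upper}). This
is our main result. We then show that in the fixed scenario every
algorithm, deterministic or randomized, has an asymptotic
competitive ratio of at least $(3/2)^{d-1}/(8d^2)$ (Theorem
\ref{lower}). For large $d$, the gap is therefore at least
$(9/8)^d$. The algorithm depends on rotations and on $d$ being
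large. We do not separate the scenarios for oriented boxes or in
the plane, and we do not know whether the ratio in the deferred
scenario has to be exponential.

The following example explains the method. Suppose that every item
has many sides of a length $a$ near $0.4$ and many sides of a
length $b$ near $0.6$, where $a+b$ is slightly above $1$. A short
side does not fit next to a long side of an identical item. It may
fit next to a long side of another item, whose value of $a$ is a
little larger. Thus a set of items that differ slightly can be much
easier to pack than a set of identical items. To use this, one
sorts the items, cuts the bin at a quantile, and continues
recursively on the other axes. The cuts depend on all items of the
bin, so they cannot be made on arrival.

Our algorithm makes no geometric decisions online. It describes
each item by a constant number of parameters, and it spreads the
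items so that no bin receives much more than its share of any
orthant of the parameter space. When a bin is later packed by
recursive cuts, a cut fails only if many of the items at hand lie in an orthant
where the desired combination of sides is impossible. Such an
orthant also gives a lower bound on $OPT$. A cut divides the items
into only two parts, so after $i$ cuts a typical part still has
about a $2^{-i}$ fraction of them. The base $c$ comes from adding
up the resulting losses over all axes.

Several ingredients are known. We apply the linear grouping of
Fernandez de la Vega and Lueker \cite{FL} to the sides of a single
item, and we pack tiny sides in shelves as in \cite{CGJT}. Our
bounds on $OPT$ use dual feasible functions \cite{FS}, which are
chosen by the optimization that defines the entropy of a convex
corner \cite{CKLMS}. Cutting at quantiles is borrowed from fair
division \cite{DS,EP}. The spreading task is related to online
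geometric discrepancy \cite{JKS}, but we need only a one-sided
multiplicative bound, and we need it for arbitrary inputs. In the
lower bound, sizes are generated by repeated bisection, a device
used for other packing problems in \cite{BBDEL19}.

\section{The algorithm}

Fix a number $\gamma>g-g^2/2$ and an integer $m\geq 6$, and let
$\eps=1/m$. In this section and the next one, constants may depend
on $m$ and $\gamma$, and $\poly(d)$ stands for a quantity bounded
by a constant power of $d$. We assume that $d$ is sufficiently
large in terms of $m$ and $\gamma$. Let
$$r=\left\lfloor \frac d{m+1}\right\rfloor,\qquad D=mr,\qquad t=d-D,\qquad
\Gamma=\left(\frac{1+2\eps}{1-3\eps}\right)^{d}\eps^{-3(r+t)} .$$
Then $r\leq t\leq r+m$ and $r+t\leq 2\eps d$, so
\begin{equation}\label{gammabound}
\frac{\log\Gamma}{d}\leq \log\frac{1+2\eps}{1-3\eps}+6\eps\log\frac 1\eps .
\end{equation}
The right-hand side tends to $0$ as $m$ grows.

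A side is \emph{tiny} if it is below $\eps^2$. The \emph{core} of
an item is obtained by replacing every tiny side by $\eps$. We list
the sides of the core as $z_1\geq\dots\geq z_d\geq\eps^2$, breaking
ties so that the replaced sides are consecutive. The \emph{weight}
of the item is
$$w=\min\Big\{1,\ (1-3\eps)^{-d}\prod_{\xi}\frac{\xi}{\eps}\Big\},$$
where $\xi$ runs over its tiny sides. In particular, an item without
tiny sides has weight $1$. The total weight of a set $X$ is denoted
by $w(X)$.

An item is \emph{bulky} if $z_{D+1}>\frac 12$, and otherwise it is
\emph{regular}. The \emph{profile} of a regular item is the vector
$x\in[\eps^2,1]^m$ with $x_j=z_{(j-1)r+1}$. We often refer to an
item by its profile. For a set $X$ of regular items and a vector
$y$, we let $X_{\geq y}$ consist of the items of $X$ with
$x_j\geq y_j$ for all $j$.

Consider the grid in $[\eps^2,1]$ formed by the multiples of
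$\eps^4$ and the numbers $1/k$ for $1\leq k\leq m^2$. Let $\bar x$
be the result of rounding every coordinate of $x$ up to the grid.
Two items are in the same \emph{category} if their replaced sides
have the same indices, and either both are bulky, or both are
regular with the same $\bar x$. There are $O(d^2)$ categories, and
they will be packed into separate bins. For a category of regular
items we let $Q=\{y\in[\eps^2,1]^m:\bar y=\bar x\}$. This set is
closed under taking coordinatewise minima.

\begin{lemma}\label{cell}
Let $S$ be a set of items of one category with $w(S)\leq 1$. If
every item of $S$ satisfies $z_i\leq b_i$ for all $i$, then $S$ can
be packed into a box with sides $b_1,\dots,b_d$.
\end{lemma}
\begin{proof}
This is clear for a single item. If there are several items, then
all weights are below $1$, and the items have tiny sides at the same
$q\geq 1$ indices. It suffices to pack their projections on these
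$q$ axes into a cube of side $\eps$. After scaling by $1/\eps$, the
projections have sides of at most $\eps$ and a total volume of at
most $(1-3\eps)^q$. We show by induction on $q$ that such boxes fit
into a unit cube.

The case $q=1$ is clear. For $q>1$, let $v=(1-3\eps)^{q-1}$. Call
the last side of a box its height, and sort the boxes by
non-increasing height. Divide the list greedily into maximal groups
of total base volume at most $v$. By induction, each group fits
into a shelf whose height is that of its first box. A base has
volume at most $\eps^{q-1}\leq 2\eps v$, so every group but the last
has a total base volume of at least $(1-2\eps)v$. Every box is at
least as high as the next shelf. Hence the total height of the
shelves is at most $\eps+\frac{1-3\eps}{1-2\eps}\leq 1$.
\end{proof}

A function $\varphi:(0,1]\to[0,1]$ is \emph{dual feasible} if
$\sum_i\varphi(\xi_i)\leq 1$ whenever $\sum_i\xi_i\leq 1$. Fekete
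and Schepers \cite{FS} proved that if boxes fit into a unit cube,
and a dual feasible function is applied to all their sides, then
the resulting boxes have a total volume of at most $1$. These
volumes do not depend on the orientations. Thus their sum over the
whole input is at most $OPT$, also when rotations are allowed.

\begin{lemma}\label{dff}
For every dual feasible function $\varphi$, the sum of
$w\cdot\prod_{i=1}^d(\varphi(z_i)+\eps z_i)$ over all items is at
most $\left(\frac{1+2\eps}{1-3\eps}\right)^d OPT$.
\end{lemma}
\begin{proof}
Let $F(\xi)=\varphi(\xi)+\eps\xi$ for $\xi\geq\eps^2$, and let
$F(\xi)=\frac\xi\eps F(\eps)=\frac\xi\eps\varphi(\eps)+\eps\xi$ for
tiny $\xi$. Consider lengths of total at most $1$, of which the tiny
ones have total $\tau$. The other lengths fit together with
$\lfloor\tau/\eps\rfloor$ copies of $\eps$. We also have
$\varphi(\eps)\leq\eps$, since $1/\eps$ is an integer. Hence the
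values of $F$ add up to at most $1+\varphi(\eps)+\eps\leq 1+2\eps$,
and $F/(1+2\eps)$ is dual feasible. The product of $F$ over the
sides of an item is at least $(1-3\eps)^d\,w\prod_iF(z_i)$, and the
lemma follows.
\end{proof}

A \emph{pattern} of $y\in Q$ is a vector $n$ of $m$ non-negative
integers with $n\cdot y\leq 1$. We write $|n|=\sum_jn_j$, and we
note that $|n|\leq m^2$. The zero vector and the unit vectors $e_j$
are always patterns. Let $\zeta$ maximize $\prod_j\zeta_j$ over the
convex hull of the patterns of $y$. All its coordinates are
positive, and we define
$$f_j(y)=\frac 1{m\zeta_j}\qquad\mbox{and}\qquad
K(y)=\frac 1m\sum_{j=1}^m\log\frac 1{f_j(y)} .$$
Informally, $2^{DK(y)}$ is the weight of items of profile $y$ that
one bin can hold.

\begin{lemma}\label{capacity}
Let $X$ be the set of input items of a category of regular items,
let $y\in Q$, and let $f=f(y)$.
\begin{enumerate}
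\item Every pattern $n$ of $y$ satisfies $n\cdot f\leq 1$, and
$\eps^3\leq f_j\leq 1$ for all $j$. There is a probability
distribution $\lambda(y)$ on the patterns with $n\cdot f=1$, under
which $\E[n_j]f_j=1/m$ for all $j$.
\item For every $y'\in Q$ we have $K(y')\geq K(y)-g$.
\item We have $w(X_{\geq y})\leq\Gamma\, 2^{DK(y)}\,OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item The derivative of $\sum_j\ln\zeta_j$ in the direction
$n-\zeta$ is not positive. This gives $\sum_jn_j/\zeta_j\leq m$,
that is, $n\cdot f\leq 1$. Taking $n=e_j$ gives $f_j\leq 1$, while
$\zeta_j\leq m^2$ gives $f_j\geq\eps^3$. Let $\lambda(y)$ be a
distribution on the patterns whose mean is $\zeta$. Since
$\zeta\cdot f=1$, every pattern in its support has $n\cdot f=1$.

\item It suffices to show that for every pattern $n$ of $y$, the
vector $\frac 23n$ is in the convex hull of the patterns of $y'$.
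This is clear if $k=|n|\leq 1$. Otherwise, choose $j$ with $n_j>0$
for which $y_j$ is smallest. Then $y_j\leq 1/k$. Since $1/k$ is a
grid point, $y'_j\leq 1/k$, and $ke_j$ is a pattern of $y'$. So is
$n-e_j$, because $(n-e_j)\cdot y'\leq 1-\eps^2+k\eps^4\leq 1$. The
convex hull therefore contains $0$ and
$$\frac k{k+1}(n-e_j)+\frac 1{k+1}\,ke_j=\frac k{k+1}\,n ,$$
where $\frac k{k+1}\geq\frac 23$.

\item Let $\varphi(\xi)=\max\{f_j:y_j\leq\xi\}$, where an empty
maximum is $0$. By the first part, $\varphi$ is dual feasible.
Consider an item of $X_{\geq y}$. For $j<m$ and $(j-1)r<i\leq jr$
we have $z_i\geq x_{j+1}\geq y_{j+1}$, so $\varphi(z_i)\geq f_{j+1}$.
Each of the other $r+t$ sides has $\eps z_i\geq\eps^3$. Thus
$$\prod_{i=1}^d(\varphi(z_i)+\eps z_i)\geq
\eps^{3(r+t)}\prod_{j=2}^mf_j^r\geq\eps^{3(r+t)}\,2^{-DK(y)},$$
and we apply Lemma \ref{dff}.
\end{enumerate}
\end{proof}

The next lemma is the online part of the algorithm. Its bound
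depends on the average weight per bin, and not on the number of
points or the number of bins.

\begin{lemma}\label{spreading}
Let $N$ and $q$ be positive integers, and let $B=(m+1)(q+1)^{2m}$.
Suppose that a sequence $X$ of points of $\mathbb{R}^m$ arrives
online, with weights in $(0,1]$ and $w(X)\leq 2^qN$. There is a
deterministic online rule that assigns the points to $N$ bins, such
that the contents $Y$ of every bin satisfy
$$w(Y_{\geq y})\leq B\left(1+\frac{w(X_{\geq y})}N\right)
\qquad\mbox{for all } y\in\mathbb{R}^m .$$
\end{lemma}
\begin{proof}
Let $L=(q+1)^m$. For a point $x$ and a number $s$, let $a_j(s,x)$
be the total weight of the points $u$ that arrived before $x$ and
satisfy $s\leq u_j<x_j$. For $\ell\in\{0,\dots,q\}^m$, let
$T_\ell(x)$ be the set of points $x'$ that arrived before $x$ and
satisfy $a_j(x'_j,x)\leq 2^{\ell_j}N$ for all $j$. For each $\ell$,
fewer than $N/L$ bins hold more than $L\,w(T_\ell(x))/N$ of the
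weight of $T_\ell(x)$. Hence some bin holds at most this amount for
all $L$ vectors $\ell$. The rule assigns $x$ to such a bin.

Fix a bin $Y$ and a vector $y$. The \emph{class} of a point
$x\in Y_{\geq y}$ is the vector $\ell\in\{0,\dots,q\}^m$ with
$$2^{\ell_j}N\leq a_j(y_j,x)+N<2^{\ell_j+1}N\qquad\mbox{for all } j .$$
Let $x$ be the last point of $Y_{\geq y}$ whose class is $\ell$.

First, every other point $x'$ of this class is in $T_\ell(x)$.
Indeed, if $x'_j\geq x_j$ then $a_j(x'_j,x)=0$. Otherwise
$y_j\leq x'_j<x_j$, and since $x'$ arrived before $x$, we have
$$a_j(x'_j,x)\leq a_j(y_j,x)-a_j(y_j,x')<2^{\ell_j}N .$$

Second, $w(T_\ell(x))\leq w(X_{\geq y})+mN$. To see this, suppose
that $T_\ell(x)$ has points whose $j$th coordinate is below $y_j$,
and let $s$ be the smallest such coordinate. The weight of these
points is at most
$$a_j(s,x)-a_j(y_j,x)\leq 2^{\ell_j}N-a_j(y_j,x)\leq N .$$

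By the choice of the bin for $x$, the points of class $\ell$ weigh
at most $1+L(m+w(X_{\geq y})/N)$ in total. Summing over the $L$
classes completes the proof.
\end{proof}

We now define the algorithm. A category of bulky items is packed by
Next Fit on the weights. That is, an item joins the current bin of
its category if the total weight there remains at most $1$, and
otherwise it starts a new bin.

Consider a category of regular items. The \emph{load} of a set $X$
of its items is
$$\max_{y\in Q}\ w(X_{\geq y})\,2^{-DK(y)} .$$
When an item arrives, we compute the load of all items of the
category that have been seen, including the new one. The item
belongs to \emph{phase} $p$, where $p$ is the smallest non-negative
integer for which this load is at most $2^p$. Phase $p$ has its own
$N_p=2^p\lceil 2^{\gamma D}\rceil$ bins, and its items are assigned
to them by Lemma \ref{spreading} with $q=\lceil 3D\log m\rceil$.
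The lemma applies, since taking $y$ to be the coordinatewise minimum
of the profiles shows that the weight of the phase is at most
$2^p2^{DK(y)}\leq 2^qN_p$. For this $q$ we have $B=\poly(d)$.

We call a set $Y$ of regular items of one category \emph{spread} if
\begin{equation}\label{spread}
w(Y_{\geq y})\leq B\left(1+2^{D(K(y)-\gamma)}\right)
\qquad\mbox{for all } y\in Q .
\end{equation}

\begin{lemma}\label{cost}
The algorithm uses $O(d^2)\cdot\Gamma\,2^{\gamma D}\,OPT$ bins. Every
bin of bulky items can be packed, and the contents of every other
bin are spread.
\end{lemma}
\begin{proof}
Bins of bulky items can be packed by Lemma \ref{cell}. We apply
Lemma \ref{dff} to the indicator function of $(\frac 12,1]$. For a
bulky item the product in that lemma is at least $\eps^{3t}$, so
these items weigh at most $\Gamma\cdot OPT$ in total. Next Fit
therefore uses at most $2\Gamma\cdot OPT+1$ bins per category.

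In a category of regular items, the load never exceeds
$\Gamma\cdot OPT$, by Lemma \ref{capacity}. Thus the last phase $p$
has $2^p\leq 2\Gamma\cdot OPT$, and all phases together have at most
$8\Gamma\,2^{\gamma D}\,OPT$ bins. Finally, the set $X$ of items of
phase $p$ satisfies $w(X_{\geq y})/N_p\leq 2^{D(K(y)-\gamma)}$ for
all $y\in Q$, so (\ref{spread}) follows from Lemma \ref{spreading}.
\end{proof}

\section{Packing a spread set}

It remains to prove that a spread set $Y$ fits into one bin. By
halving the last $t$ axes, we divide the bin into $2^t$
\emph{layers}, each a copy of $[0,1]^D\times[0,\frac 12]^t$. We will
show that $\poly(d)$ layers are enough.

At first we allow the weight of an item to be divided. A
\emph{population} is a non-zero function $\mu$ on $Y$ with
$0\leq\mu\leq w$. Its \emph{members} are the items on which it is
positive, and its \emph{mass} $|\mu|$ is the sum of its values. A
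population $\mu'\leq\mu$ is a \emph{subpopulation} of $\mu$. The
\emph{corner} $y(\mu)\in Q$ is the coordinatewise minimum of the
profiles of the members. All members are in $Y_{\geq y(\mu)}$, so
(\ref{spread}) gives
\begin{equation}\label{heavy}
K(y(\mu))\geq\gamma+\frac 1D\log\frac{|\mu|}{2B}
\qquad\mbox{whenever } |\mu|\geq 2B .
\end{equation}

Let $n$ be a vector of $m$ non-negative integers with $|n|\leq m^2$.
We say that $\mu$ \emph{excludes} $n$ if $n\cdot y(\mu)>1$. For $j$
with $n_j>0$, we say that $\mu$ \emph{blocks} $(n,j)$ if
$$y_j(\mu)+(n-e_j)\cdot x>1\qquad\mbox{for every member } x .$$
The excluded vectors and the blocked pairs are the
\emph{obstructions} of $\mu$. The number of possible obstructions is
a constant $M$, and an obstruction of $\mu$ is also an obstruction
of each of its subpopulations.

Let $\eta=1/d^2$. A population $\mu$ is \emph{stable} if no
subpopulation of mass at least $\eta|\mu|$ has an additional
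obstruction. To \emph{stabilize} a population, we pass to such a
subpopulation as long as one exists. Each of these steps keeps at
least an $\eta$ fraction of the mass and adds an obstruction.

\begin{lemma}\label{unblocked}
Let $\mu$ be stable, and let $n$ be a pattern of $y=y(\mu)$ with
$k=|n|\geq 2$. There is an index $j$ with $n_j>0$ such that $\mu$
does not block $(n,j)$.
\end{lemma}
\begin{proof}
Assume otherwise. In this proof $j$ ranges over the indices with
$n_j>0$. Let $\sigma=1-n\cdot y\geq 0$, and for a member $x$ let
$v=x-y\geq 0$. Since $(n,j)$ is blocked, $n\cdot v-v_j>\sigma$. The
largest $v_j$ is at least $(n\cdot v)/k$, and therefore
\begin{equation}\label{excess}
n\cdot v>\frac k{k-1}\,\sigma\geq\sigma+\frac\sigma k .
\end{equation}

We partition the members into groups, each of which excludes $n$. A
member with $v_j>\sigma$ for some $j$ is grouped according to the
first such $j$. The corner $y'$ of this group has $y'\geq y$ and
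$y'_j>y_j+\sigma$, so $n\cdot y'>1$. If $\sigma=0$, then by
(\ref{excess}) no members remain. Otherwise, we group the remaining
members according to the numbers $\lfloor k^2v_j/\sigma\rfloor$. If
$y'$ is the corner of such a group and $x$ is in the group, then
$y'_j\geq x_j-\sigma/k^2$ for all $j$. By (\ref{excess}),
$$n\cdot y'\geq 1-\sigma+n\cdot v-\frac\sigma k>1 .$$
There are at most $m+(m^4+1)^m\leq 1/\eta$ groups, so one of them
has mass at least $\eta|\mu|$. Since $\mu$ does not exclude $n$,
this contradicts stability.
\end{proof}

We say that a vector $n$ \emph{fits} an interval $J$ for a
population if $n\cdot x\leq|J|$ for every member $x$. A pattern of
the corner need not fit $[0,1]$, even for a single member. The next
lemma shows that one cut repairs this.

\begin{lemma}\label{firstcut}
Let $\mu$ be stable, let $f=f(y(\mu))$, and let $n$ be a pattern of
$y(\mu)$ with $n\cdot f=1$. We can write $n$ as a sum of one or two
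non-zero patterns $n^a$, cut $[0,1]$ into corresponding intervals
$J_a$, and find populations $\mu_a$ with $\sum_a\mu_a\leq\mu$, such
that $n^a$ fits $J_a$ for $\mu_a$ and
$$\left(1-\frac 1d\right)(n^a\cdot f)\,|\mu|\leq|\mu_a|\leq(n^a\cdot f)\,|\mu| .$$
\end{lemma}
\begin{proof}
If $|n|=1$, no cut is needed. Otherwise, take $j$ from Lemma
\ref{unblocked}, and let $n^1=e_j$ and $n^2=n-e_j$. Sort the members
by non-decreasing $x_j$. Let $\mu_1$ consist of the first
$f_j|\mu|$ units of mass, where one item may be divided, and let $s$
be the largest $x_j$ among its members. Let $J_1=[0,s]$ and
$J_2=[s,1]$.

Every member of $\mu-\mu_1$ has $x_j\geq s$. We discard those with
$n^2\cdot x>1-s$, and we let $\mu_2$ be the rest. The discarded
part, if it is non-zero, blocks $(n,j)$. By stability its mass is
below $\eta|\mu|$. Since $n^2\cdot f\geq\eps^3\geq 1/d$, this is at
most a $1/d$ fraction of $|\mu-\mu_1|=(n^2\cdot f)|\mu|$.
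\end{proof}

We regard a vector $n$ as a list of $|n|$ \emph{slots}, of which
$n_j$ have index $j$. Once $n$ fits an interval, its slots can be
separated without stability and without any loss.

\begin{lemma}\label{latercuts}
Suppose that $n\neq 0$ fits $J$ for $\mu$, and that its slots have
indices $j_1,\dots,j_k$. Let $p_1,\dots,p_k$ be positive numbers
whose sum is $1$. We can cut $J$ into intervals $J_1,\dots,J_k$ and
write $\mu=\sum_a\mu_a$, such that $|\mu_a|=p_a|\mu|$ and every
member of $\mu_a$ has $x_{j_a}\leq|J_a|$.
\end{lemma}
\begin{proof}
The case $k=1$ is clear. For $k>1$, sort the members by
non-decreasing $x_{j_1}$, and let $\mu_1$ consist of the first
$p_1|\mu|$ units of mass. Let $s$ be the largest $x_{j_1}$ among its
members, and cut off an interval $J_1$ of length $s$. Every member
of $\mu-\mu_1$ has $x_{j_1}\geq s$, and hence
$(n-e_{j_1})\cdot x\leq|J|-s$. We continue by induction.
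\end{proof}

In the following proof, all cuts of Lemma \ref{firstcut} are made
before any cut of Lemma \ref{latercuts}. This order keeps the
populations heavy while the patterns are chosen, which is when
(\ref{heavy}) is needed.

\begin{lemma}\label{onelayer}
Every non-empty spread set $Y$ has a subset of weight at least
$w(Y)/\poly(d)$ that can be packed into one layer.
\end{lemma}
\begin{proof}
Let $W=w(Y)$. We cut $[0,1]^D$ recursively in two stages. This
produces a tree, each of whose nodes has a box and a population. All
choices that are not described as random are made by fixed rules.

The root has the box $[0,1]^D$ and the population $w$. In the first
stage, for $i=1,\dots,D$, every node of depth $i-1$ is treated as
follows. We stabilize its population, and we let $y$ be the
resulting corner and $f=f(y)$. We draw a pattern $n$ from
$\lambda(y)$, using fresh randomness, and we cut axis $i$ by Lemma
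\ref{firstcut}. This creates one or two children, and child $a$ gets
the \emph{label} $(n^a,f)$.

In the second stage, we subdivide each node of depth $D$ along the
axes $i=1,\dots,D$ in turn. Let $(n',f)$ be the $i$th label on the
path to this node. The vector $n'$ fits the $i$th side of the box
for every subpopulation of the node. We apply Lemma \ref{latercuts}
on axis $i$ to each current piece, giving a slot of index $j$ the
fraction $f_j/(n'\cdot f)$.

The final boxes are called \emph{cells}. Their interiors are
disjoint, and the sum of their populations is at most $w$. A cell
has one slot for every axis. If the indices of these slots are
$j_1,\dots,j_D$, then the $i$th side of the cell is at least
$x_{j_i}$ for each of its members $x$.

\medskip

We select a cell by walking down the tree at random. In the first
stage, a child with label $(n',f)$ is chosen with probability
$n'\cdot f$. In the second stage, a slot is chosen with probability
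equal to its fraction. Let $\mu^i$ be the stable population on the
walk to which Lemma \ref{firstcut} is applied for axis $i$, and let
$y^i=y(\mu^i)$. Given the tree, let $\rho_i$ be the probability of
reaching the node of depth $i$ on the walk, and let
$$\pi=\prod_{i=1}^Df_{j_i}(y^i)$$
be the probability of reaching the selected cell.

Obstructions are never lost along the walk, so it has at most $M$
stabilization steps in total. Let $\theta=\eta^M/4$, and note that
$1/\theta=\poly(d)$. Since $(1-1/d)^D\geq\frac 14$, we get
\begin{equation}\label{masses}
|\mu^i|\geq\theta\rho_{i-1}W\qquad\mbox{and}\qquad
\theta\pi W\leq\mbox{mass of the cell}\leq\pi W .
\end{equation}

A cell is \emph{good} if it satisfies the following conditions.
\begin{enumerate}
\item[(a)] Every index occurs exactly $r$ times among $j_1,\dots,j_D$.
\item[(b)] $\log(1/\pi)\geq\sum_{i=1}^DK(y^i)-D^{2/3}$.
\item[(c)] $\rho_i\geq 2^{-i-D^{2/3}}$ for $0\leq i<D$.
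\end{enumerate}

We estimate the probability, over both the tree and the walk, that
the selected cell is good. The probabilities of the slots for axis
$i$ depend only on the $i$th label, and the choice of a slot has no
effect on the first stage. We may therefore reveal the random
choices on the walk in $D$ rounds, where round $i$ consists of the
pattern, the child and the slot for axis $i$. The earlier rounds
determine $y^i$. Given these rounds, the probability that $j_i=j$ is
$\E[n_j]f_j(y^i)=1/m$, by Lemma \ref{capacity}.

Thus $j_1,\dots,j_D$ are independent and uniform. Their vector of
counts has at most $(D+1)^m$ possible values, of which $(r,\dots,r)$
is the most likely. So (a) holds with probability at least
$(D+1)^{-m}$. The numbers $\log(1/f_{j_i}(y^i))-K(y^i)$ are
martingale differences of absolute value at most $3\log m$. By
Azuma's inequality, (b) fails with probability at most
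$\exp(-D^{1/3}/(18\log^2m))$. There are at most $2^i$ nodes of depth
$i$, so (c) fails with probability at most $D\,2^{-D^{2/3}}$. For
large $d$, the cell is therefore good with probability at least
$\frac 12(D+1)^{-m}$. We fix a tree for which this bound holds. By
(\ref{masses}), its good cells have a total mass of at least
$W/\poly(d)$.

\medskip

Next, we show that every good cell has mass at most $2B$. Suppose
that one has a larger mass. Then all populations $\mu^i$ on its path
have mass above $2B$, so (\ref{heavy}) applies to them. Let
$$\Delta=D^{2/3}+\log\frac{2B}\theta\qquad\mbox{and}\qquad
\kappa=\gamma+\frac{\log W-\Delta}D .$$
By (\ref{heavy}), (\ref{masses}) and (c), we have
$K(y^i)\geq\kappa-\frac{i-1}D$. In particular $K(y^1)\geq\kappa$, so
Lemma \ref{capacity} also gives $K(y^i)\geq\kappa-g$. Hence
$$\frac 1D\sum_{i=1}^DK(y^i)\geq\kappa-\int_0^1\min\{s,g\}\,ds
=\kappa-\left(g-\frac{g^2}2\right).$$
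Together with (b), this yields
$$\log\frac 1\pi\geq\log W+D\left(\gamma-g+\frac{g^2}2\right)-\Delta-D^{2/3}\geq\log W,$$
where we used $\gamma>g-g^2/2$ and $\Delta=o(D)$. By (\ref{masses}),
the mass of the cell is at most $1$, which is a contradiction.

\medskip

Finally, we return to undivided items. Dividing the populations of
the good cells by $2B$ gives a fractional assignment of total weight
$V\geq W/\poly(d)$, in which every cell has weight at most $1$. We
start again with empty cells and consider the items one by one. An
item is put into any good cell of which it is a member and whose
current weight is below $1$, if there is such a cell. Let $U$ be the
total weight assigned in this way. Every good cell of an unassigned
item has reached weight at least $1$. At most $U$ cells reach this
weight, so the unassigned items contribute at most $U$ to $V$. Thus
$V\leq 2U$. In each cell we keep either its last item or all its
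other items, whichever weighs more. Now each cell has weight at most
$1$, and the total weight is at least $V/4$.

By (a), a good cell has $r$ axes of each index $j$. We use them for
the core sides $z_{(j-1)r+1},\dots,z_{jr}$, which are at most $x_j$.
The last $t$ core sides are at most $\frac 12$. By Lemma \ref{cell},
the items kept in a cell can be packed into the product of the cell
and $[0,\frac 12]^t$.
\end{proof}

\begin{corollary}\label{onebin}
Every spread set can be packed into one bin.
\end{corollary}
\begin{proof}
Applying (\ref{spread}) to the coordinatewise minimum of the
profiles gives $w(Y)\leq B(1+m^{3D})$. A subset of a spread set is
spread, so Lemma \ref{onelayer} can be applied repeatedly to the
unpacked items. After $\poly(d)$ layers their weight is at most $1$,
and by Lemma \ref{cell} they fit into one more layer. For large $d$,
the $2^t\geq 2^r$ layers of a bin suffice.
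\end{proof}

By Lemma \ref{cost} and Corollary \ref{onebin}, the algorithm is
valid in the deferred scenario, and its absolute competitive ratio
is $O(d^2)\cdot\Gamma\,2^{\gamma d}$. Given $c'>c$, we choose
$\gamma$ with $c<2^\gamma<c'$. We then choose $m$ so that the
right-hand side of (\ref{gammabound}) is below $\log c'-\gamma$.
This proves the main theorem.

\begin{theorem}\label{upper}
Let $g=\log_2\frac 32$ and $c'>2^{\,g-g^2/2}$. For all sufficiently
large $d$, online packing of non-oriented $d$-dimensional boxes in
the deferred scenario has a deterministic algorithm whose absolute
competitive ratio is at most $(c')^d$. In particular, this holds for
$c'=\frac 43$.
\end{theorem}

\section{Lower bound for fixed positions}

The notation of this section is independent of that of the last two.
Let $d\geq 2$. Since $\sum_k\binom{d-1}k2^{-k}=(3/2)^{d-1}$, we can
choose $k$ such that $P=\binom{d-1}k$ satisfies
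\begin{equation}\label{choice}
\frac P{2^k}\geq\frac 1d\left(\frac 32\right)^{d-1}.
\end{equation}
Let $H=6\cdot 3^dP^2$, let $h_p=H^{p-P-1}$ for $1\leq p\leq P+1$,
and let $N$ be a large integer.

The input is random, and it does not depend on the actions of the
algorithm. It has $P$ batches, and batch $p$ has $N/h_p$ items. We
maintain two numbers $\alpha<\beta$, starting from $\alpha=\frac 13$
and $\beta=\frac 12$. Let $\alpha_p$ be the value of $\alpha$ when
batch $p$ begins. An item of batch $p$ has one \emph{thin} side
$h_p$, it has $d-1-k$ \emph{long} sides $1-\alpha_p$, and it has $k$
\emph{short} sides $a=\frac{\alpha+\beta}2$, for the current values
of $\alpha$ and $\beta$. After the item is packed, it is
\emph{marked} with probability $1/P$, independently of everything
else. We set $\beta=a$ if it is marked, and $\alpha=a$ if it is not.

All long sides are above $\frac 12$, and all short sides are in
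$(\frac 13,\frac 12)$. The intervals $(\alpha,\beta)$ are nested.
Hence the value $a$ of an item of batch $p$ satisfies
\begin{equation}\label{order}
a\leq\alpha_{p'}\quad\mbox{if and only if}\quad
p'>p\mbox{ and the item is unmarked.}
\end{equation}

\begin{lemma}\label{lbopt}
We have $\E[OPT]\leq 2N+P$.
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_P$ be the subsets of $\{1,\dots,d-1\}$ of size $k$.
An unmarked item of batch $p$ is placed at $[0,a]$ on the axes of
$S_p$, and at $[\alpha_p,1]$ on the other axes of $\{1,\dots,d-1\}$.
The items of one batch are stacked along axis $d$, with up to
$1/h_p$ of them in a bin. For $p<p'$ there is an axis in
$S_p\setminus S_{p'}$, and by (\ref{order}) it separates the
unmarked items of these two batches. Thus all unmarked items fit
into $N$ bins. The marked items of each batch are stacked in bins of
their own. The expected number of these bins is at most $N/P+1$ per
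batch.
\end{proof}

Fix an algorithm for the fixed scenario, and let $A$ be the number
of bins that it uses. The \emph{signature} of a packed item consists
of the axis of its thin side and a symbol for each other axis. The
symbol is $*$ for a long side. For a short side it is $0$ if the
interval occupied on that axis has $\frac 13$ in its interior.
Otherwise the interval has $\frac 23$ in its interior, and the
symbol is $1$. Reading $*$ as a free coordinate, the symbols define
a subcube that contains a $2^{-k}$ fraction of $\{0,1\}^{d-1}$.

For batch $p$, we partition $[0,1]$ into $6/h_{p+1}$ \emph{windows}
of equal length. The window of an item is the one that contains the
midpoint of the interval occupied by its thin side. A \emph{group}
consists of the items with the same bin, batch, signature and
window. An item is \emph{guarded} if an earlier item of its group is
marked.

\begin{lemma}\label{guarded}
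In every bin, the thin sides of the guarded items have a total
length of at most $3d\,2^k$.
\end{lemma}
\begin{proof}
Fix an axis and a point $s$ on it. Consider two guarded items $u$
and $u'$ of the bin whose thin sides lie along this axis, such that
$s$ is in the middle third of both thin intervals. Let their batches
be $p\leq p'$. We claim that their subcubes are disjoint.

If $p=p'$, let $v=u$. If $p<p'$, let $v$ be a marked item of the
group of $u$. In the second case, the midpoint of the thin interval
of $v$ is within distance $h_{p+1}/6+h_p/6<h_{p'}/3$ of $s$. So in
both cases $v$ has the signature of $u$, and the thin intervals of
$v$ and $u'$ overlap.

By (\ref{order}), a short side of either one of $v$ and $u'$ and a
long side of the other have a total length above $1$. The same holds
for two long sides. Hence $v$ and $u'$ overlap on every axis where
one of them has the symbol $*$. They also overlap on every axis
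where both have the symbol $0$ or both have the symbol $1$. Since
their interiors are disjoint, there is an axis where one has $0$ and
the other has $1$. This proves the claim.

It follows that $s$ lies in at most $2^k$ of these middle thirds.
Integrating over $s$ and summing over the $d$ axes gives the lemma.
\end{proof}

\begin{lemma}\label{unguarded}
The expected total length of the thin sides of the unguarded items
is at most $d\cdot\E[A]$.
\end{lemma}
\begin{proof}
Whether an item is guarded is determined before its own mark is
drawn. So in each batch, the expected number of unguarded items is
$P$ times the expected number of items that are both unguarded and
marked. A group has at most one such item, and batch $p$ has at most
$A\cdot d\,3^{d-1}\cdot 6/h_{p+1}$ groups. The expected total length
is therefore at most
$$\sum_{p=1}^P h_p\cdot P\cdot\frac{6d\,3^{d-1}}{h_{p+1}}\,\E[A]
=\frac{6d\,3^{d-1}P^2}H\,\E[A]\leq d\cdot\E[A] .$$
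\end{proof}

The thin sides of all items have a total length of $PN$. Lemmas
\ref{guarded} and \ref{unguarded} give $PN\leq 4d\,2^k\,\E[A]$, and
with Lemma \ref{lbopt} we get
$$\frac{\E[A]}{\E[OPT]}\geq\frac P{4d\,2^k}\cdot\frac N{2N+P} .$$
Hence, for some outcome $I$ of the marks, the expected cost of the
algorithm on $I$ divided by $OPT(I)$ is at least the right-hand
side. Every outcome has $OPT(I)\geq PN/3^{d-1}$, by volume. We let
$N$ grow and use (\ref{choice}).

\begin{theorem}\label{lower}
For every $d\geq 2$, every deterministic or randomized online
algorithm for packing non-oriented $d$-dimensional boxes in the
fixed scenario has an asymptotic competitive ratio of at least
$\frac 1{8d^2}\left(\frac 32\right)^{d-1}$.
\end{theorem}

Comparing this bound with Theorem \ref{upper}, for a value $c'$
strictly between $c$ and $\frac 43$, gives the separation.

\begin{corollary}
For non-oriented boxes and all sufficiently large $d$, the best
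competitive ratio in the fixed scenario is at least $(9/8)^d$ times
the best competitive ratio in the deferred scenario. This holds for
absolute and for asymptotic ratios, with or without randomization.
\end{corollary}

\end{document}
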